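\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\cPZ}{\mathcal{PZ}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\hZ}{\widehat{\mathcal{Z}}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}

\begin{document}
\title{On the Termination of Intersection Checking with Polynomial Zonotopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A polynomial zonotope is usually tested against an unsafe set by the overapproximate and split algorithm, which discards pieces that are provably safe and samples the others in search of a witness. Huang, Luo, Bak and Sun proved that its overapproximations converge. When the two sets only touch, however, the algorithm stops on some inputs and runs forever on others. We ask whether these cases can be told apart, assuming cyclic splitting and breadth-first search.

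\vspace{1em}
We prove that they cannot. If the center or all corners of each piece are sampled, termination is undecidable for quartic polynomial zonotopes and a closed halfspace, and for bilinear polynomial zonotopes and a single point, even with a fixed number of factors. In a larger fixed degree, it is undecidable for every rule that picks its samples from a given finite set of rational positions. Two positive results mark the boundary. With center or corner sampling, termination is decidable for closed halfspaces in degree at most three. In every degree, it is decidable for semialgebraic unsafe sets that are disjoint from the polynomial zonotope.
\end{abstract}

\section{Introduction}

A reachability analysis ends by asking whether the computed set meets a set of unsafe states. Polynomial zonotopes~\cite{althoff2013,sparse} describe the computed set as the image of a unit box under a polynomial map. For them, the question is usually answered by the overapproximate and split algorithm~\cite{thesis,bak2022}. It encloses the set in a zonotope, tries a sample point if the zonotope meets the unsafe set, and otherwise continues on the two halves of the box.

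Huang, Luo, Bak and Sun~\cite{huang2023} showed that a split can enlarge the overapproximation, which led them to doubt that the algorithm always terminates. They then proved that the overapproximations converge under fair splitting. It follows that the algorithm stops whenever the two sets are a positive distance apart. Convergence says nothing about sets that touch.

Can one tell in advance whether the algorithm will stop? There is good reason to expect so. The algorithm is one short, fixed program, its domain is bounded, and the question it tries to answer is decidable by Tarski's theorem. We show that its halting problem is nevertheless undecidable, and we identify the source of the difficulty. It is the search for a witness. The non-monotone overapproximations turn out to be harmless.

\vspace{1em}
\noindent
\textbf{Motivating Example.} Take $\cPZ=\{(\alpha-a)^2 \mid \alpha\in[-1,1]\}$ and the unsafe set $(-\infty,0]$, and sample the midpoint of each interval. For $a=1/4$ the algorithm finds the witness $\alpha=a$ at depth two. For $a=1/3$ it never stops, because the interval containing $a$ cannot be discarded and every midpoint has a power of two as its denominator. With one factor this arithmetic obstruction is easy to detect. With many factors it can encode arbitrary computations.

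\vspace{1em}
\noindent
\textbf{Contributions.} For cyclic splitting and breadth-first search, we establish the following.
\begin{itemize}
\item[$\bullet$] With center or corner sampling, termination is undecidable for quartics and a closed halfspace, and for bilinear polynomial zonotopes and a point. In higher degree, the same holds for every rule with finitely many rational sample positions (Section~\ref{sec:undecidable}).
\item[$\bullet$] Degree four is optimal: with center or corner sampling, termination is decidable for cubics and closed halfspaces (Section~\ref{sec:cubic}).
\item[$\bullet$] When no witness exists, termination is decidable in every degree and for every semialgebraic unsafe set (Section~\ref{sec:disjoint}).
\end{itemize}

Section~\ref{sec:prelim} fixes the version of the algorithm that we analyze.

\section{Preliminaries}
\label{sec:prelim}

\textbf{Notation.} Let $Q=[-1,1]^r$. The ring of \emph{dyadic} numbers is $\D=\Z[1/2]$, and a point is dyadic if all its coordinates are. For $e\in\Z_{\ge0}^r$ we write $\xi^e=\prod_i\xi_i^{e_i}$, and we call $e$ \emph{even} if all its entries are even. Input polynomials have rational coefficients. A \emph{semialgebraic} set is given by a Boolean combination of inequalities between such polynomials. We freely use effective quantifier elimination over the reals and exact computation with real algebraic numbers~\cite{bpr}.

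\begin{definition}[Instance]
An instance consists of a polynomial map $P:\R^r\to\R^n$ and a semialgebraic unsafe set $U\subseteq\R^n$. Its polynomial zonotope is $\cPZ=P(Q)$, and the arguments $\alpha_1,\dots,\alpha_r$ of $P$ are its factors. A witness is a point $\alpha\in Q$ with $P(\alpha)\in U$. We call $\cPZ$ bilinear if $P$ has degree at most two and no factor is squared.
\end{definition}

All factors are treated as dependent. An independent part $\cZ_I$ is never split, and it can be moved into the unsafe set by replacing $U$ with $U\oplus(-\cZ_I)$.

\begin{definition}[Overapproximation]\label{def:zono}
Let $B$ be a box with center $c$ and half-widths $h_i>0$. Substitute $\alpha_i=c_i+h_i\xi_i$ and collect equal monomials to get $P=\sum_e g_e\xi^e$. The zonotope overapproximation on $B$ is
\[
\cZ(B)=\Big\{\sum_e\beta_eg_e ~\Big|~ \beta_0=1,\ \beta_e\in[-1,1],\ \beta_e\ge0\text{ for even }e\Big\}.
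\]
\end{definition}

This is the overapproximation of~\cite{huang2023}, and it contains $P(B)$. The \emph{splitting tree} has root $Q$, and a box at depth $s$ is halved along factor $1+(s\bmod r)$. After $k\ge1$ full rounds, the corners of the boxes are the points of $Q\cap2^{1-k}\Z^r$. Their centers are the points of $Q$ whose coordinates are odd multiples of $2^{-k}$.

\begin{definition}[Sampling Rule]
Let $T\subset[-1,1]\cap\Q$ be finite and nonempty. A $T$-rule selects in each box one or more samples $(c_i+h_it_i)_i$ with $t\in T^r$. The selection may depend in any way on the instance and on the run so far. The center rule selects $t=0$. The corner rule selects all $t\in\{-1,1\}^r$.
\end{definition}

For example, a heuristic that reads its sample off the signs of the generators is a $\{-1,0,1\}$-rule.\footnote{The split in~\cite{huang2023} reverses the direction of the factor in one half. This does not affect $\cZ(B)$, centers or corners. For other rules, replace $T$ by $T\cup(-T)$.}

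\begin{definition}[Algorithm]
The algorithm keeps a first-in first-out queue of boxes, initially holding $Q$. It repeatedly removes a box $B$ and discards it if $\cZ(B)\cap U=\emptyset$. Otherwise, it stops with the answer ``unsafe'' if a sample of $B$ is a witness, and appends the two children of $B$ if none is. It stops with the answer ``safe'' when the queue is empty.
\end{definition}

The queue ensures that one infinite branch cannot keep the algorithm from examining the other boxes. Any search order with this property would serve equally well.

\begin{proposition}\label{prop:basic}
\begin{enumerate}
\item[(a)] If $\cPZ$ and $U$ are a positive distance apart, the algorithm stops.
\item[(b)] If a witness exists, the answer is never ``safe''. Each box of the tree that contains a witness is eventually sampled, unless the algorithm stops first. In particular, it stops if the set of witnesses has nonempty interior.
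\end{enumerate}
\end{proposition}
\begin{proof}
For (a), the generators $g_e$ with $e\ne0$ tend to zero uniformly as the boxes shrink, so no box beyond some depth is split. For (b), neither a box containing a witness nor any of its ancestors can be discarded, and each depth has finitely many boxes. \qed
\end{proof}

\section{Termination is Undecidable}
\label{sec:undecidable}

Centers and corners are dyadic, which suggests a reduction from Hilbert's tenth problem over $\D$. We first recall why that problem is undecidable.

\begin{lemma}[Known]\label{lem:h10}
There are constants $\nu,\delta\ge1$ such that no algorithm decides whether a given $F\in\Z[q_1,\dots,q_\nu]$ of degree at most $\delta$ has a zero in $\D^\nu$.
\end{lemma}
\begin{proof}
The corresponding statement over $\Z$ is the theorem of Davis, Putnam, Robinson and Matiyasevich~\cite{matiyasevich}. Following J.~Robinson~\cite{robinson}, a number $q\in\D$ is an integer exactly when $7q^2+2$ is a sum of three squares in $\D$. Indeed, for integer $q$ it is $1$, $2$ or $6$ modulo $8$. For $q=b/2^k$ with $b$ odd and $k\ge1$, we have $4^k(7q^2+2)\equiv7\pmod 8$. Legendre's three-square theorem settles both cases. Add this condition for each unknown, and combine the equations into a sum of squares. \qed
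\end{proof}

\subsection{Small Dyadic Solutions}

The obstacle is that the zeros of $F$ may be arbitrarily large, while the algorithm stays inside $Q$. We can write $q_i=a_i/y$ with small dyadic $a_i$ and $y$, but we must then force $y\neq0$ and force $y$ to divide $a_i$. The usual equations for these conditions need large auxiliary values. Our approach is to produce two \emph{small coprime} numbers $y$ and $y'$. The equation $a_iy'=b_iy$ then forces divisibility and has small solutions.

We find these numbers on an ellipse. Let $\zeta=(3+\sqrt{-7})/4$, which has modulus one, and write
\[
\zeta^k=x_k+y_k\sqrt{-7}\qquad(k\in\Z).
\]
Then $x_k,y_k\in\D$ and $x_{-k}=x_k$. Multiplying powers of $\zeta$ gives
\begin{equation}\label{eq:ident}
\begin{gathered}
x_{k+j}+x_{k-j}=2x_jx_k,\qquad y_{k+j}=x_ky_j+x_jy_k,\\
x_ky_{k+1}-x_{k+1}y_k=\tfrac14 .
\end{gathered}
\end{equation}
The numbers $V_k=2^{k+1}x_k$ satisfy $V_0=2$, $V_1=3$ and $V_{k+1}=3V_k-4V_{k-1}$. So $V_k$ is an odd integer for $k\ge1$, and $x_k$ is not an integer for $k\neq0$. Hence $\zeta$ is not a root of unity, and $y_k\ne0$ for $k\ne0$.

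\begin{lemma}\label{lem:pell}
\begin{enumerate}
\item[(a)] The dyadic solutions of $x^2+7y^2=1$ are the pairs $\pm(x_k,y_k)$.
\item[(b)] Suppose $j\ne0$ and $x_j\ge1/2$. Then $x_j$ divides $x_k$ in $\D$ if and only if $k$ is an odd multiple of $j$.
\item[(c)] If $j$ divides $k$, then $y_j$ and $y_{k+1}$ generate the unit ideal of $\D$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\pi=(1+\sqrt{-7})/2$. The ring $\Z[\pi]$ has unique factorization and units $\pm1$, and $2=\pi\bar\pi$ is a factorization into primes. For a dyadic solution and large $l$, the number $2^l(x+y\sqrt{-7})$ lies in $\Z[\pi]$ and has norm $4^l$. Hence $x+y\sqrt{-7}=\pm\pi^a\bar\pi^b$ with $a,b\in\Z$, and taking norms gives $a+b=0$. The claim follows from $\bar\pi/\pi=-\zeta$.

(b) We may assume $j>0$. The first identity in~\eqref{eq:ident} gives $x_{k+2j}\equiv-x_k$ modulo $x_j$. Therefore $x_k\equiv\pm x_l$, where $0\le l\le j$ and $k\equiv\pm l\pmod{2j}$. If $k$ is an odd multiple of $j$, then $l=j$ and $x_j$ divides $x_k$. Otherwise $l<j$, and divisibility would mean that the odd integer $V_j$ divides the nonzero integer $V_l$. But $V_j\ge2^j$ and $V_j$ is odd, so
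\[
|V_l|\le2^{l+1}\le2^j<V_j .
\]

(c) By the second identity and induction, $y_j$ divides $y_k$. The third identity then shows that the ideal contains the unit $1/4$. \qed
\end{proof}

The next lemma is the core of the reduction. Its parameter $M$ is needed only for general sampling rules.

\begin{lemma}\label{lem:small}
Given $F$ as in Lemma~\ref{lem:h10} and an integer $M\ge1$, one can compute integer polynomials $f_1,\dots,f_n$ in $m$ unknowns, where $m$ and $n$ depend only on $M$. They have degree at most two and contain no squared unknown, and the system $\Sigma$ given by $f_1=\dots=f_n=0$ has the following properties.
\begin{enumerate}
\item[(a)] $\Sigma$ has a real solution in $[-1,1]^m$.
\item[(b)] If $F$ has a dyadic zero, then $\Sigma$ has a dyadic solution in $[-1,1]^m$.
\item[(c)] If $\Sigma$ has a solution in $(M^{-1}\D)^m$, then $F$ has a dyadic zero.
\end{enumerate}
\end{lemma}
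\begin{proof}
Let $F^h(a,y)=y^\delta F(a/y)$, a homogeneous polynomial of degree $\delta$. We first build a system of higher degree. Each of the symbols $\omega,u,v,w$ stands for two real unknowns, as in $u=u_1+u_2\sqrt{-7}$, and an equation between such expressions stands for two real equations. The other unknowns are $s$, $\tau_1,\dots,\tau_4$ and $a_i,b_i$ for $i\le\nu$. The equations are
\begin{align}
&|\omega|^2=|v|^2=1,\qquad u=\zeta\omega^2,\qquad w=\zeta v,\label{eq:s1}\\
&u_1=\tfrac12+\tau_1^2+\tau_2^2+\tau_3^2+\tau_4^2,\qquad v_1=2su_1,\label{eq:s2}\\
&a_iw_2=b_iu_2\quad(i\le\nu),\qquad F^h(a,u_2)=0.\label{eq:s3}
\end{align}

For a real solution, take $u=v=1$, $w=\zeta$, $\omega^2=\zeta^{-1}$, $s=\frac12$, $\tau=(\frac12,\frac12,0,0)$ and $a=b=0$. All unknowns lie in $[-1,1]$.

Next, let $q$ be a dyadic zero of $F$, and put $\eta=1/\max(1,|q_1|,\dots,|q_\nu|)$. The powers of $\zeta^2$ are dense in the unit circle, so some odd $j$ has $x_j\ge1/2$ and $|y_j|\le\eta$. The powers of $\zeta^{2j}$ are also dense, so some odd multiple $k$ of $j$ has $|y_{k+1}|\le\eta$. Set
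\[
\omega=\zeta^{(j-1)/2},\quad u=\zeta^j,\quad v=\zeta^k,\quad w=\zeta^{k+1},\quad a_i=q_iy_j,\quad b_i=q_iy_{k+1}.
\]
The number $s=x_k/(2x_j)$ lies in $[-1,1]$ and is dyadic by Lemma~\ref{lem:pell}(b). After multiplication by a power of four, $x_j-\frac12$ is a nonnegative integer. Lagrange's four-square theorem therefore supplies dyadic $\tau_l$, which lie in $[-1,1]$. This is a dyadic solution in the unit box.

Conversely, consider any dyadic solution. By~\eqref{eq:s1} and Lemma~\ref{lem:pell}(a), we have $u=\zeta^j$ with $j$ odd, $v=\pm\zeta^k$ and $w=\pm\zeta^{k+1}$. In particular $u_2=y_j\ne0$. By~\eqref{eq:s2} and Lemma~\ref{lem:pell}(b), $j$ divides $k$. So $u_2$ and $w_2$ are coprime by Lemma~\ref{lem:pell}(c), and~\eqref{eq:s3} shows that $u_2$ divides every $a_i$. Thus $a/u_2$ is a dyadic zero of $F$.

It remains to lower the degree. Add a new unknown for every monomial of degree between $2$ and $\max(2,\delta,M)$ in the old unknowns. Define it by an equation as a product of two earlier unknowns, first adding a copy of one if the two coincide. Equations \eqref{eq:s1}--\eqref{eq:s3} become linear, and we clear their denominators. Monomials preserve both $[-1,1]$ and $\D$, so (a) and (b) hold.

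For (c), take a solution in $(M^{-1}\D)^m$ and an old unknown $z$. Then $z^M\in M^{-1}\D$. For every odd prime $p$ this gives
\[
M\operatorname{ord}_p(z)\ge-\operatorname{ord}_p(M)>-M,
\]
so $\operatorname{ord}_p(z)\ge0$. Hence all old unknowns are dyadic, and $F$ has a dyadic zero. \qed
\end{proof}

\subsection{Reduction to the Algorithm}

Property (a) will keep the algorithm from answering ``safe''. Properties (b) and (c) determine whether it can answer ``unsafe''.

\begin{theorem}\label{thm:main}
There is a constant $r_0$ with the following property. For the center rule, and likewise for the corner rule, it is undecidable whether the algorithm stops on
\begin{enumerate}
\item[(i)] a bilinear polynomial zonotope with $r_0$ factors and $U=\{0\}$;
\item[(ii)] a one-dimensional polynomial zonotope of degree at most four with $r_0$ factors and $U=(-\infty,0]$.
\end{enumerate}
\end{theorem}
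\begin{proof}
Apply Lemma~\ref{lem:small} with $M=1$. Use $r_0=2m$ factors $(\alpha,\alpha')$, and substitute $z=2(\alpha-\alpha')$ for the unknowns of $\Sigma$. Let $P=(f_1(z),\dots,f_n(z))$ in case (i), and $P=\sum_lf_l(z)^2$ in case (ii). The first map is bilinear, since different unknowns involve different factors. In both cases $(\alpha,\alpha')\in Q$ is a witness exactly when $z$ solves $\Sigma$.

The real solution $z$ of Lemma~\ref{lem:small}(a) gives the witness $(z/2,0)$, so the answer is never ``safe''. If the answer is ``unsafe'', the successful sample is dyadic, and $F$ has a dyadic zero by Lemma~\ref{lem:small}(c).

Conversely, suppose $F$ has a dyadic zero, and let $z\in[-1,1]^m$ be a dyadic solution of $\Sigma$. Choose $h=2^{-k}\le1/4$ with $z/2\in2h\Z^m$, and let $\mathbf 1$ be the all-ones vector. After $k$ rounds, $(z/2,0)$ is a corner of a box of the tree, and $(z/2+h\mathbf1,\,h\mathbf1)$ is the center of one. Both points are witnesses, so the algorithm stops by Proposition~\ref{prop:basic}(b).

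Hence the algorithm stops if and only if $F$ has a dyadic zero, which is undecidable by Lemma~\ref{lem:h10}. \qed
\end{proof}

\begin{corollary}
In each setting of Theorem~\ref{thm:main}, no computable function of the instance bounds the number of splits in the runs that stop.
\end{corollary}
\begin{proof}
Running the algorithm up to such a bound would decide termination. \qed
\end{proof}

A heuristic rule might keep choosing the wrong position in the box that contains the solution. We handle this by building a box in which \emph{every} allowed position is a witness. One extra factor lets the polynomial measure the size of the box and undo the displacement of the sample.

\begin{theorem}\label{thm:rules}
For every finite nonempty $T\subset[-1,1]\cap\Q$ there are constants $r_T$ and $d_T$ with the following property. For every $T$-rule, it is undecidable whether the algorithm stops on a one-dimensional polynomial zonotope of degree at most $d_T$ with $r_T$ factors and $U=(-\infty,0]$.
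\end{theorem}
\begin{proof}
Let $M_1$ be a common denominator of $T$, so that all samples have coordinates in $M_1^{-1}\D$. Let $M_2$ be a common denominator of the numbers $(1+t)/(3+t')$ with $t,t'\in T$. Apply Lemma~\ref{lem:small} with $M=M_1M_2$, and put $f=\sum_lf_l^2$.

Use $r_T=m+1$ factors $\gamma,\alpha_1,\dots,\alpha_m$. For $t=(t_0,\dots,t_m)\in T^{m+1}$, define a linear map $L_t$ with values in $\R^m$ by
\[
L_t(\gamma,\alpha)_i=2\Big(\alpha_i-\frac{1+t_i}{3+t_0}\,\gamma\Big),
\]
and let
\[
P(\gamma,\alpha)=\prod_{t\in T^{m+1}}f\big(L_t(\gamma,\alpha)\big).
\]
The degree of $P$ is at most $d_T=4|T|^{m+1}$. Since $f\ge0$, a point of $Q$ is a witness exactly when some $L_t$ maps it to a solution of $\Sigma$.

The real solution $z$ gives the witness $(0,z/2)$, so the answer is never ``safe''. Every $L_t$ maps every sample into $(M^{-1}\D)^m$. So the answer ``unsafe'' implies that $F$ has a dyadic zero.

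Conversely, suppose $F$ has a dyadic zero, and choose $z$ and $h$ as in the proof of Theorem~\ref{thm:main}. The tree contains the box with center $(3h,\,z/2+h\mathbf1)$ and all half-widths equal to $h$. Its sample at position $t$ is
\[
\gamma=(3+t_0)h,\qquad\alpha_i=z_i/2+(1+t_i)h,
\]
and $L_t$ maps this point to $z$. So every allowed sample of this box is a witness, and the algorithm stops by Proposition~\ref{prop:basic}(b). Lemma~\ref{lem:h10} completes the proof. \qed
\end{proof}

Both proofs use only the inclusion $P(B)\subseteq\cZ(B)$. A tighter overapproximation, even an exact one, would not restore decidability.

\begin{remark}\label{rem:rational}
Recent preprints show that Hilbert's tenth problem over $\Q$ is undecidable~\cite{openai} and that $\Z$ is existentially definable in $\Q$~\cite{bhargava}. The latter gives Lemma~\ref{lem:h10} with $\Q$ in place of $\D$. Granting this, Theorems~\ref{thm:main} and~\ref{thm:rules} still hold if the rule also tests any finite set of further rational points in each box. To see this, replace \eqref{eq:s1}--\eqref{eq:s3} by
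\[
F^h(a,y)=0,\quad \mu^2-2\lambda^2=y^2,\quad \mu^2=\sum_ia_i^2+\sum_{l=1}^4\rho_l^2,\quad \mu=\tfrac12+\sum_{l=1}^4\tau_l^2 .
\]
There is a real solution in the unit box with $y=0$, $a=0$ and $\mu=\frac12$. A rational solution has $y\neq0$, since $\mu\ne0$, so it gives a rational zero of $F$. Conversely, write a rational zero as $a/y$ with integers $a_i$ and $y\geq1$. Pell's equation and Lagrange's theorem give an integer solution of the first three equations with $\mu>0$. Divide it by a power of two so that $\mu\in[\frac12,1]$, and then choose the $\tau_l$. The result is a dyadic solution in the unit box, and the reductions go through as before. No other part of this paper relies on~\cite{openai,bhargava}.
\end{remark}

\section{Termination is Decidable for Cubics}
\label{sec:cubic}

Theorem~\ref{thm:main}(ii) uses a nonnegative quartic, whose zeros can form a complicated variety. The zeros of a cubic that is nonnegative on a box form only flat pieces, and this makes the arithmetic linear.

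\begin{theorem}\label{thm:cubic}
For the center rule and for the corner rule, it is decidable whether the algorithm stops on a given polynomial zonotope of degree at most three and a given closed halfspace $U$.
\end{theorem}
\begin{proof}
The witnesses are the points of $Q$ with $p\le0$, for a polynomial $p$ of degree at most three. Compute the sign of $\min_Qp$. If it is nonzero, the algorithm stops by Proposition~\ref{prop:basic}. So assume that the minimum is zero. We must decide whether some box of the tree has a sample at which $p$ vanishes.

Partition $Q$ into its relatively open faces, including its interior and its vertices. Fix a face $\Phi$, and let $S$ be the set of zeros of $p$ in $\Phi$. We skip the face if $S$ is empty. On the line through two distinct points of $S$, both points are local minima of $p$, and hence double roots. So $p$ vanishes on that line. It follows that $S$ is convex, that $p$ vanishes on the affine hull $A$ of $S$, and that $S=A\cap\Phi$.

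We compute $A$ by repeatedly choosing an algebraic point of $S$ outside the affine hull of the previous ones. The equations of $A$ have coefficients in a number field. Expanding them in a basis of that field gives a rational linear system, whose real solution set $A'\subseteq A$ contains every rational point of $A$. The Smith normal form~\cite{schrijver} decides whether $A'$ contains a dyadic point $z$. If it does not, or if $A'\cap\Phi$ is empty, then no sample lies in $S$. Otherwise $A'=z+W$ for a rational subspace $W$, and $A'\cap\Phi$ is a nonempty relatively open subset of $A'$.

For the corner rule we are done. Dyadic points are dense in $z+W$, so one lies in $\Phi$, and every dyadic point of $Q$ is a corner of some box.

For the center rule, only the case where $\Phi$ is the interior of $Q$ matters. For $k\ge1$ and $0\le j<r$, the centers at depth $kr+j$ are the points of $\Phi\cap2^{-k-1}C_j$, where
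\[
C_j=(1+2\Z)^j\times(2+4\Z)^{r-j}.
\]
Choose $k_0\ge1$ with $2^{k_0+1}z\in4\Z^r$. For $k\ge k_0$, the centers at this depth that lie on $A'$ are the points of
\begin{equation}\label{eq:centers}
\Phi\cap\big(z+2^{-k-1}(W\cap C_j)\big).
\end{equation}
Whether $W\cap C_j$ is empty is a question about linear equations in integers, so it is decidable. Suppose it is nonempty for some $j$. It is invariant under the lattice $W\cap4\Z^r$, which spans $W$. Hence~\eqref{eq:centers} is nonempty for large $k$, and the algorithm stops. If it is empty for all $j$, we check the finitely many centers at depth less than $k_0r$. \qed
\end{proof}

\section{Deciding Termination for Disjoint Sets}
\label{sec:disjoint}

We now assume that there is no witness, so the sampling rule and the search order play no role. If $U$ is closed, the algorithm stops by compactness and Proposition~\ref{prop:basic}(a). But a safety requirement such as $x\ge0$ has an open unsafe set, which may touch $\cPZ$ without meeting it.

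\begin{example}
Let $P(\alpha)=(\alpha-a)^2$ and $U=(-\infty,0)$. On an interval with center $c$ and half-width $h$, the lower end of $\cZ(B)$ is $|c-a|\,(|c-a|-2h)$. So an interval containing $a$ is discarded only if $a$ is its center. For $a=1/3$ the algorithm runs forever. For $a=1/2$ it stops after one split, although at every later depth the intervals ending at $a$ have a negative lower bound.
\end{example}

The example shows the loss of monotonicity found in~\cite{huang2023}: the algorithm can succeed at one depth and at no later one. The next lemma confines this effect to points that share a coordinate with the center of the box. Let $\hZ(B)\supseteq\cZ(B)$ be the zonotope obtained by dropping the condition $\beta_e\ge0$ from Definition~\ref{def:zono}.

\begin{lemma}\label{lem:nested}
Let $B$ be a box with center $c$.
\begin{enumerate}
\item[(a)] If $B'\subseteq B$, then $\hZ(B')\subseteq\hZ(B)$.
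\item[(b)] Let $x\in B$ satisfy $x_i\ne c_i$ for all $i$. Then $\hZ(B')\subseteq\cZ(B)$ for all sufficiently small boxes $B'$ with $x\in B'\subseteq B$.
\end{enumerate}
\end{lemma}
\begin{proof}
The local coordinates of $B$ and $B'$ are related by $\xi_i=a_i+b_i\xi_i'$, where $b_i>0$ and $|a_i|+b_i\le1$. Expand $\xi^e=\sum_f\lambda_{ef}(\xi')^f$. Then
\[
\sum_f|\lambda_{ef}|=\prod_i(|a_i|+b_i)^{e_i}\le1,
\]
and the generators of $B'$ are $g_f'=\sum_e\lambda_{ef}g_e$. A point $\sum_f\beta_f'g_f'$ of $\hZ(B')$ therefore equals $\sum_e\beta_eg_e$ with $\beta_e=\sum_f\lambda_{ef}\beta_f'$. Here $\beta_0=1$ and $|\beta_e|\le1$, which proves (a).

As $B'$ shrinks to $x$, the vector $b$ tends to zero and $a$ tends to the local coordinate vector $\xi(x)$ of $x$ in $B$. So $\beta_e$ tends to $\xi(x)^e$, uniformly in $\beta'$. No entry of $\xi(x)$ is zero, so this limit is positive for even $e$. This proves (b). \qed
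\end{proof}

An infinite run will lead us to look for a point with \emph{non-dyadic} coordinates. Unlike the search for a dyadic point, this search is decidable.

\begin{lemma}\label{lem:nondyadic}
Given a semialgebraic set $Y\subseteq\R^r$ and $J\subseteq\{1,\dots,r\}$, one can decide whether $Y$ has a point $x$ with $x_i\notin\D$ for all $i\in J$.
\end{lemma}
\begin{proof}
If $Y$ is empty, the answer is no. Otherwise compute $s=\dim Y$. For $i\in J$, let $A_i$ be the set of values $a$ for which $Y\cap\{x_i=a\}$ has dimension $s$. Dimension is first-order definable, so $A_i$ is a computable semialgebraic set. It is finite, since an interval in $A_i$ would give $\dim Y>s$.

Remove from $Y$ the hyperplanes $x_i=a$ with $i\in J$ and $a\in A_i\cap\D$, and call the result $Y'$. This does not change the answer. If $\dim Y'<s$, repeat with $Y'$. Otherwise $Y'$ has positive $s$-dimensional Hausdorff measure, while each of the countably many hyperplanes $x_i=a$ with $i\in J$ and $a\in\D$ meets it in a null set. The answer is then yes. \qed
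\end{proof}

\begin{theorem}\label{thm:disjoint}
It is decidable whether the algorithm stops on a given polynomial zonotope of any degree and a given semialgebraic set $U$ with $\cPZ\cap U=\emptyset$.
\end{theorem}
\begin{proof}
We show that every infinite run has a finite certificate. For $\sigma\in\{-,0,+\}^r$, let $B_\sigma(x,\varepsilon)$ be the box whose $i$-th side is $[x_i-\varepsilon,x_i]$, $[x_i-\varepsilon,x_i+\varepsilon]$ or $[x_i,x_i+\varepsilon]$, according as $\sigma_i$ is $-$, $0$ or $+$. Quantifier elimination computes the semialgebraic set
\[
X_\sigma=\big\{x ~\big|~ \hZ(B_\sigma(x,\varepsilon))\cap U\ne\emptyset\text{ for all }\varepsilon>0\big\}.
\]
A \emph{certificate} is a box $B$ of the tree together with a vector $\sigma$ such that:
\begin{enumerate}
\item[(1)] the zonotopes $\cZ(\cdot)$ of $B$ and of all its ancestors meet $U$;
\item[(2)] some $x\in X_\sigma\cap B$ has the following form. The coordinate $x_i$ is the left endpoint of the $i$-th side of $B$ if $\sigma_i=+$, the right endpoint if $\sigma_i=-$, and non-dyadic if $\sigma_i=0$.
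\end{enumerate}
Both conditions are decidable, the second by Lemma~\ref{lem:nondyadic}.

Suppose the algorithm runs forever. By K\"onig's lemma there is an infinite branch $B_0\supset B_1\supset\cdots$ on which every $\cZ(B_l)$ meets $U$. The boxes shrink to a point $x$. If $x_i$ is not dyadic, set $\sigma_i=0$. If it is dyadic, then from some depth on it is always the left endpoint or always the right endpoint of the $i$-th side, and we set $\sigma_i=+$ or $\sigma_i=-$ accordingly. For every $\varepsilon>0$ we have $B_l\subseteq B_\sigma(x,\varepsilon)$ for large $l$. So $x\in X_\sigma$ by Lemma~\ref{lem:nested}(a), and $(B_l,\sigma)$ is a certificate for large $l$.

Conversely, let $(B,\sigma)$ be a certificate with point $x$. Continue the branch below $B$ by always taking the child that contains $x$, and let $B'$ be any box on this continuation. Each $x_i$ is either an endpoint of the $i$-th side of $B'$ or non-dyadic, so it is not the midpoint. Also $B_\sigma(x,\varepsilon)\subseteq B'$ for small $\varepsilon$. Lemma~\ref{lem:nested}(b) gives
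\[
\hZ(B_\sigma(x,\varepsilon))\subseteq\cZ(B')
\]
for small $\varepsilon$, so $\cZ(B')$ meets $U$. Together with (1), this shows that no box on the branch can be discarded. There is no witness, so the algorithm runs forever.

To decide termination, run the algorithm and search for a certificate in parallel. Exactly one of the two processes finishes. \qed
\end{proof}

\section{Related Work}

The overapproximate and split algorithm appears in~\cite{thesis,bak2022}. The closest work to ours is that of Huang et al.~\cite{huang2023}, who prove NP-hardness of intersection checking, exhibit the non-monotone error, and establish convergence. They note that the choice of sample does not affect convergence. Our results show that it is central to termination. A follow-up paper~\cite{huang2025} addresses the non-monotone error and the loss of sparsity under splitting. We know of no earlier work on deciding whether the algorithm stops.

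Other subdivision methods are usually analyzed away from degenerate inputs. Quasi-decision procedures stop on robust inputs~\cite{franek}, $\delta$-complete procedures allow the input to be perturbed~\cite{gao}, and condition-based bounds~\cite{cube} become infinite on singular inputs. Our theorems concern the inputs that such guarantees leave out.

The use of Pell sequences and their divisibility properties comes from the solution of Hilbert's tenth problem~\cite{davis,matiyasevich}, and the proof of Lemma~\ref{lem:pell}(b) follows the classical pattern. What we add in Lemma~\ref{lem:small} is a way to keep every unknown in the unit box, by using a compact conic with infinitely many dyadic points. Remark~\ref{rem:rational} gives a second route to small solutions, through the much deeper results over $\Q$~\cite{openai,bhargava}. It adapts the known device for reducing rational solvability to homogeneous equations, which is due to R.~M.~Robinson; see~\cite{matiyasevich} for that reduction.

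On the decidable side, Ahmadi and Zhang~\cite{ahmadi} showed that the local minima of a cubic form a convex set, and Abdi et al.~\cite{abdi} studied dyadic points in rational polyhedra. Theorem~\ref{thm:cubic} combines elementary versions of both ideas. Lemma~\ref{lem:nested}(a) is an inclusion monotonicity property of the kind familiar from interval analysis.

\section{Conclusions}

The overapproximate and split algorithm attacks a decidable problem on a bounded domain. Yet with cyclic splitting, breadth-first search and finitely many rational sample positions, its own termination is undecidable. For closed halfspaces with center or corner sampling, this begins exactly at degree four. Runs on disjoint sets can be predicted in every degree, so the difficulty lies entirely in finding a witness.

In practice, no computable depth limit preserves all the answers that center or corner sampling would eventually give, and tighter enclosures do not change this. A tool that must always answer needs a tolerance or an exact test for touching sets. We leave open whether termination on intersecting sets is decidable under depth-first search, and how few factors suffice for undecidability.

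\end{document}
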